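# Generalized Dynamic Factor Models and Volatilities: Small Innovations and Near-Minimax Rates for Volatility Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-step generalized dynamic factor model for an $n\times T$ panel, log-volatilities are logarithms of squared innovations $s_{it}$, which must themselves be estimated. Barigozzi and Hallin (2020) obtained a second-step rate no faster than $\max(T^{-1/4},n^{-1/2})$, under a capping condition that in effect excludes innovations with a positive density at zero. We remove that condition and show that the rate is governed by the exponent $a\in(0,1]$ in the bound $\mathrm P(|s_{it}|\le x)\le Cx^a$. We assume finite-order autoregressive representations, known factor numbers, sub-exponential tails, geometric mixing, and a mild growth condition on $(n,T)$. Up to logarithms, an estimator that does not use $a$ recovers the volatility impulse responses at rate $\min(n,T)^{-a/2}$. At any given date after a short burn-in, it recovers the common volatility shocks at the same rate, and the idiosyncratic ones at rate $\min(n,T)^{-a/(2p)}$ in cross-sectional $L_p$ norm. Lower bounds, proved with one factor at each step, show that both shock rates are minimax up to logarithms. When the standardized innovations are independent of the past and have a regular density, we also bound the conditional coverage error of quantile-based prediction intervals.

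*JEL Classification*: C32, C38, C58.

*Keywords*: Volatility, Dynamic Factor Models, Minimax rates, Small-ball probabilities, Prediction intervals.

## 1 Introduction

Large panels of financial returns move together, and so do their volatilities. Factor models describe such comovement by splitting each series into a common part, driven by a few shocks, and a weakly cross-correlated idiosyncratic part. The Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000) lets each series load the shocks through its own filter. Forni et al. (2015, 2017) made it suitable for prediction by means of a one-sided, block-diagonal autoregressive representation.

Barigozzi and Hallin (2016, 2017) proposed applying that model twice: first to returns, then to the logarithms of the squared return innovations. A related static construction is due to Chicheportiche and Bouchaud (2015). The asymptotic theory of the two-step method is given by Barigozzi and Hallin (2020), hereafter BH. Their main result, Proposition 2, states that the second step is consistent, up to logarithms, at rate
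$$\max\big(B_TM_T/\sqrt T,\ M_T/\sqrt n\big),\qquad B_T\ge cT^{1/4},$$
where $B_T$ and $M_T$ are spectral bandwidths. This is never faster than $\max(T^{-1/4},n^{-1/2})$. In their proof it must also absorb a kernel bias $1/M_T$, which limits it to $\max(T^{-1/8},n^{-1/4})$. Moreover, their Assumption (R) allows only $o_{\rm P}(\sqrt T)$ estimated innovations per series to fall below a negative power of $\log T$ in absolute value. Even Gaussian innovations violate this (Remark 1).

The later theory we know of concerns a GDFM for a directly observed panel. Barigozzi, Hallin, Luciani and Zaffaroni (2024) derive limit distributions, and Barigozzi, Cho and Owens (2024) give uniform rates for spectral estimators. Gersing (2024) obtains the rate $\min(n,T)^{-1/2}$ for finite-dimensional factor spaces, and Wen and Hurvich (2026) treat long memory. Recent volatility factor models, such as those of Ding et al. (2025) and Ammon and Heinz (2026), start from realized measures. We know of no improvement on the second-step rate of BH, and of no lower bound for that problem.

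This paper determines the cost of taking logarithms of estimated innovations. Suppose that $\mathrm P(|s_{it}|\le x)\le Cx^a$, where $0<a\le1$, and that the first-step error is $\delta$. A fraction $\delta^a$ of the innovations may then be smaller than their own estimation error. We show that this fraction sets the rate.

* **Upper bounds.** Without Assumption (R), we estimate volatility impulse responses and common volatility shocks at rate $\min(n,T)^{-a/2}$, up to logarithms. For bounded densities ($a=1$), this is the classical rate of one-step factor models. For idiosyncratic volatility shocks, the cross-sectional $L_p$ rate is $\min(n,T)^{-a/(2p)}$. The shock bounds hold at each date after a burn-in, and uniformly over those dates under an additional cross-sectional condition.
* **Lower bounds.** With one factor at each step, no estimator improves either shock exponent. For $a<1$, the two-step problem is therefore strictly harder than the problem with observed log-volatilities. Even for $a=1$, the idiosyncratic volatility shocks cannot be recovered uniformly over the cross-section.

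We work with the autoregressive representations and tail conditions of BH, with constants uniform over the panel. We replace their fourth-order summability conditions by geometric mixing, and impose a growth condition that holds whenever $\log n\asymp\log T$. Our estimator differs from theirs in avoiding spectral smoothing.

Section 2 presents the model. Section 3 describes the estimator and states the upper and lower bounds. Section 4 treats prediction intervals, and Section 5 concludes. The propositions are proved in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_{\min}(\mathbf G):=\min_{\|\boldsymbol\lambda\|=1}\|\mathbf G'\boldsymbol\lambda\|$. For $\mathbf x\in\mathbb R^n$, put $|\mathbf x|_p:=(n^{-1}\sum_i|x_i|^p)^{1/p}$ and $|\mathbf x|_\infty:=\max_i|x_i|$. The sub-exponential norm is $\|X\|_{\psi_1}:=\sup_{p\ge1}p^{-1}(\mathrm E|X|^p)^{1/p}$, and $L$ is the lag operator. A sign matrix is a diagonal matrix with diagonal entries $\pm1$. Throughout,
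$$\Lambda:=\log(nT),\qquad \rho:=\frac{\Lambda}{\sqrt n}+\frac{\Lambda^4}{\sqrt T},\qquad \tau:=\rho^a,\qquad t_0:=\lceil\Lambda^2\rceil .$$

## 2 The model for levels and volatilities

Fix integers $q,Q,S\ge1$ and constants $C_0\ge1$, $\phi\in(0,1)$ and $a\in(0,1]$. Put $\bar\phi:=(1+\phi)/2$. The law of the panel may depend on $(n,T)$, but these constants do not. Generic constants $c,C>0$ depend only on them.

### 2.1 Assumptions for levels

We observe $Y_{it}$ for $1\le i\le n$ and $1\le t\le T$. For all $t\in\mathbb Z$,
$$Y_{it}=\mu_i+X_{it}+Z_{it},\qquad X_{it}=\sum_{k\ge0}\mathbf b_{ik}'\mathbf u_{t-k},\qquad Z_{it}=\sum_{k\ge0}d_{ik}v_{i,t-k}.\tag{2.1}$$

**Assumption (L1).** The processes $\mathbf u_t\in\mathbb R^q$ and $\mathbf v_t\in\mathbb R^n$ are centred white noises, uncorrelated with each other at every lag, and $\mathrm{Var}(v_{it})\ge1/C_0$. The matrix $\boldsymbol\Gamma^u:=\mathrm{Var}(\mathbf u_t)$ is diagonal. Its diagonal entries are decreasing and at distance at least $1/C_0$ from each other and from zero.

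**Assumption (L2).** The series are partitioned into given blocks $j$ of sizes $n_j\in[q+1,2q+1]$.

(i) In each block, $\mathbf A^{(j)}(L)\mathbf X^{(j)}_t=\mathbf H^{(j)}\mathbf u_t$, where $\mathbf A^{(j)}(z)=\mathbf I-\sum_{r=1}^{S_j}\mathbf A^{(j)}_rz^r$, $0\le S_j\le S$, $\|\mathbf A_r^{(j)}\|\le C_0$, and $\det\mathbf A^{(j)}(z)\ne0$ for $|z|<1/\phi$.

(ii) If $S_j\ge1$, the covariance matrix of $(\mathbf X_t^{(j)\prime},\ldots,\mathbf X_{t-S_j+1}^{(j)\prime})'$ has eigenvalues at least $1/C_0$.

(iii) The $n\times q$ matrix $\mathbf H$ stacking the $\mathbf H^{(j)}$ satisfies $\mathbf H'\mathbf H=n\mathbf I_q$, and its rows $\mathbf b_{i0}'$ have norm at most $C_0$.

(iv) $c_i(L)Z_{it}=v_{it}$, where $c_i$ is a polynomial of degree at most $S$ with $c_i(0)=1$ and no zero in $|z|<1/\phi$.

We write $\mathbf A(L)$ for the block-diagonal operator with blocks $\mathbf A^{(j)}(L)$. This is the representation of Forni et al. (2015), with the normalization of BH. The numbers $q,Q,S$ are known; the orders $S_j$ are not.

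### 2.2 Assumptions for volatilities

The innovations and log-volatilities are $s_{it}:=\mathbf b_{i0}'\mathbf u_t+v_{it}$ and $h_{it}:=\log s_{it}^2$.

**Assumption (V).** Almost surely $s_{it}\neq0$, and
$$h_{it}=\mathrm E[h_{it}]+\chi_{it}+\xi_{it},\qquad \chi_{it}=\sum_{k\ge0}\mathbf f_{ik}'\boldsymbol\varepsilon_{t-k},\qquad \xi_{it}=\sum_{k\ge0}g_{ik}\nu_{i,t-k},\tag{2.2}$$
where $\mathrm E[h_{it}]$ does not depend on $t$. This decomposition satisfies (L1) and (L2) with $Q$ in place of $q$.

**Assumption (T).** The variables $u_{jt}$, $\varepsilon_{jt}$, $\mathbf w'\mathbf Z_t$ and $\mathbf w'\boldsymbol\xi_t$ have $\psi_1$ norm at most $C_0$, for all $j$, all $t$, and all unit vectors $\mathbf w$.

**Assumption (M).** For all $i,i'$, each of the processes $(\mathbf u_t,v_{it},v_{i't})$ and $(\boldsymbol\varepsilon_t,\nu_{it},\nu_{i't})$ has strong mixing coefficients $\alpha(k)\le C_0\phi^k$.

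Assumption (T) is that of BH. Conditions like (M) are used by Fan et al. (2013) and are mentioned as an option in Remark 1 of BH. The next assumption replaces (R).

**Assumption (S).** $\mathrm P(|s_{it}|\le x)\le C_0x^a$ for all $i,t$ and $x>0$.

Uniformly bounded densities give $a=1$. More generally, (V) and (T) make $h_{it}-\mathrm E[h_{it}]$ uniformly sub-exponential. Hence (S) holds automatically for some $a>0$ and some constant whenever the means $\mathrm E[h_{it}]$ are bounded below.

The following strengthening is used only to obtain uniformity over dates. It rules out dates at which the volatility of the whole panel collapses.

**Assumption (U).** For each $t$ there is a $\sigma$-field conditionally on which, almost surely, $s_{1t},\ldots,s_{nt}$ satisfy the bound in (S) and form a sequence in $i$ with strong mixing coefficients at most $C_0\phi^k$.

## 3 Estimation, consistency, and optimal rates

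### 3.1 Summary of estimation

Steps (L.i)–(L.v) take as input a panel $\mathbf y_1,\ldots,\mathbf y_N$. Let $K:=(2q+2)S$. If a required inverse or series does not exist, the output is set to zero.

**(L.i)** Compute the sample mean $\widehat{\boldsymbol\mu}$ and, for $0\le k\le K$,
$$\widehat{\boldsymbol\Gamma}_k:=\frac1N\sum_{t=k+1}^N(\mathbf y_t-\widehat{\boldsymbol\mu})(\mathbf y_{t-k}-\widehat{\boldsymbol\mu})',\qquad\widehat{\boldsymbol\Gamma}_{-k}:=\widehat{\boldsymbol\Gamma}_k'.$$

**(L.ii)** For $0\le r\le S$, let $\widehat{\mathbf g}_{jr}$ consist of the rows of $n^{-1/2}(\widehat{\boldsymbol\Gamma}_{1-r},\ldots,\widehat{\boldsymbol\Gamma}_{K-r})$ belonging to block $j$. Stack $\widehat{\mathbf g}_{j1},\ldots,\widehat{\mathbf g}_{jr}$ vertically into $\widehat{\mathbf G}_{jr}$. Let $\widehat S_j$ be the largest $r\in\{1,\ldots,S\}$ with $\sigma_{\min}(\widehat{\mathbf G}_{jr})\ge1/\Lambda$, or zero if there is none. With $\widehat{\mathbf G}_j:=\widehat{\mathbf G}_{j\widehat S_j}$, set
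$$\big(\widehat{\mathbf A}^{(j)}_1,\ldots,\widehat{\mathbf A}^{(j)}_{\widehat S_j}\big):=\widehat{\mathbf g}_{j0}\widehat{\mathbf G}_j'\big(\widehat{\mathbf G}_j\widehat{\mathbf G}_j'\big)^{-1}.$$
Padding with zeros gives the block-diagonal operator $\widehat{\mathbf A}(L)=-\sum_{r=0}^S\widehat{\mathbf A}_rL^r$, where $\widehat{\mathbf A}_0:=-\mathbf I$.

**(L.iii)** Let $\widehat{\boldsymbol\Gamma}^*:=\sum_{r,r'=0}^S\widehat{\mathbf A}_r\widehat{\boldsymbol\Gamma}_{r'-r}\widehat{\mathbf A}_{r'}'$. The diagonal matrix $\widehat{\boldsymbol\Gamma}^u$ holds the $q$ largest eigenvalues of $\widehat{\boldsymbol\Gamma}^*/n$, in decreasing order, and $\widehat{\mathbf H}/\sqrt n$ holds corresponding orthonormal eigenvectors. Let $\widehat{\mathbf b}_{ik}'$ be row $i$ of the coefficient of $z^k$ in $\widehat{\mathbf A}(z)^{-1}\widehat{\mathbf H}$.

**(L.iv)** Obtain $\widehat c_i$ from the order-$S$ Yule–Walker equations with autocovariances
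$$[\widehat{\boldsymbol\Gamma}_l]_{ii}-\sum_{k\ge0}\widehat{\mathbf b}_{i,k+l}'\widehat{\boldsymbol\Gamma}^u\widehat{\mathbf b}_{ik},\qquad0\le l\le S.$$
Let $\widehat d_{ik}$ be the coefficients of $1/\widehat c_i(z)$.

**(L.v)** For $t>S$, set
$$\widehat{\mathbf u}_t:=\frac1n\widehat{\mathbf H}'\widehat{\mathbf A}(L)(\mathbf y_t-\widehat{\boldsymbol\mu}),\qquad\widehat Z_{it}:=y_{it}-\widehat\mu_i-\sum_{k=0}^{t-S-1}\widehat{\mathbf b}_{ik}'\widehat{\mathbf u}_{t-k}.$$
For $t>2S$, set $\widehat v_{it}:=\widehat c_i(L)\widehat Z_{it}$ and $\widehat s_{it}:=\widehat{\mathbf b}_{i0}'\widehat{\mathbf u}_t+\widehat v_{it}$. Then $\widehat s_{it}=y_{it}-\widehat y_{it|t-1}$, where
$$\widehat y_{it|t-1}:=\widehat\mu_i+\sum_{k=1}^{t-S-1}\widehat{\mathbf b}_{ik}'\widehat{\mathbf u}_{t-k}+(1-\widehat c_i(L))\widehat Z_{it}.$$
This predictor is also defined for $t=N+1$.

**(R)** Apply these steps to the observed levels. For $t_0<t\le T$, put $\widehat h_{it}:=2\log\max(|\widehat s_{it}|,\kappa)$. Any $\kappa\in[(nT)^{-1},\rho]$ may be used, for instance $\kappa=1/T$.

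**(V)** Apply (L.i)–(L.v), with $Q$ in place of $q$, to $\widehat{\mathbf h}_{t_0+1},\ldots,\widehat{\mathbf h}_T$. This gives $\widehat{\mathbf f}_{ik}$, $\widehat g_{ik}$, $\widehat{\boldsymbol\varepsilon}_t$, $\widehat\nu_{it}$ and $\widehat h_{it|t-1}$, indexed by the original dates.

Step (L.ii) uses the lagged panel as instruments. That idea is classical in factor analysis (Madansky, 1964) and system identification (Söderström and Stoica, 1983); products of lagged autocovariances are also used by Lam et al. (2011). Principal components of the filtered panel are due to Forni et al. (2017), and capping to BH.

### 3.2 Consistency and rates

**Assumption (K).** $n,T\to\infty$ with $\Lambda^4\tau\to0$.

All bounds below hold for $n,T$ large along such a sequence, uniformly over the laws satisfying the assumptions. We first record the auxiliary bound needed for the levels.

**Proposition 1.** *Assume (L1), (L2), (K), and the parts of (T) and (M) that concern levels. With probability at least $1-C/(nT)$, there is a sign matrix $\mathbf J$ such that, for all $i$, all $k\ge0$ and all $t_0<t\le T$,*
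$$\|\widehat{\mathbf b}_{ik}-\mathbf J\mathbf b_{ik}\|+|\widehat d_{ik}-d_{ik}|+\|\widehat{\mathbf u}_t-\mathbf J\mathbf u_t\|+|\widehat v_{it}-v_{it}|+|\widehat s_{it}-s_{it}|\le C\rho .$$

The effect of the logarithm is measured by
$$\ell_{it}:=\log\Big(1+\frac{\rho}{|s_{it}|}\Big),\qquad\bar\ell_t:=\frac1n\sum_{i=1}^n\ell_{it},\qquad\ell_t^*:=\sum_{r=0}^{t-1}\bar\phi^{\,r}\bar\ell_{t-r}.$$
These quantities depend only on the true innovations. We therefore need no independence between the innovations and their estimation errors. The main result is as follows.

**Proposition 2.** *Assume (L1), (L2), (V), (T), (M), (S) and (K). There is a random sign matrix $\widetilde{\mathbf J}$ such that, for any deterministic date $t\in(2t_0,T]$ and any fixed $p\in[1,\infty)$,*

*(a) $\sup_{k\ge0}\max_i\|\widehat{\mathbf f}_{ik}-\widetilde{\mathbf J}\mathbf f_{ik}\|=O_{\rm P}(\Lambda^3\tau)$;*

*(b) $\|\widehat{\boldsymbol\varepsilon}_t-\widetilde{\mathbf J}\boldsymbol\varepsilon_t\|=O_{\rm P}(\Lambda^4\tau)$;*

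*(c) $\sup_{k\ge0}\max_i|\widehat g_{ik}-g_{ik}|=O_{\rm P}(\Lambda^3\tau)$;*

*(d) $|\widehat{\boldsymbol\nu}_t-\boldsymbol\nu_t|_p=O_{\rm P}(\Lambda^4\tau+\Lambda^2\tau^{1/p})$.*

*If (U) also holds, then (b) and (d) hold for the maximum over $t\in(2t_0,T]$. With or without (U), with probability at least $1-C/(nT)$, simultaneously for all $i$ and all $t\in(2t_0,T]$,*
$$\|\widehat{\boldsymbol\varepsilon}_t-\widetilde{\mathbf J}\boldsymbol\varepsilon_t\|\le C(\Lambda^4\tau+\Lambda\ell^*_t),\qquad|\widehat\nu_{it}-\nu_{it}|\le C\Big(\Lambda^4\tau+\Lambda\ell_t^*+\Lambda\sum_{r=0}^S\ell_{i,t-r}\Big).\tag{3.1}$$

For $a=1$ and $n\asymp T$, parts (a)–(c) have order $T^{-1/2}$ up to logarithms. The bound of BH is at best $T^{-1/4}$, and $T^{-1/8}$ once the kernel bias is counted.

**Remark 1 (What Assumption (R) requires).** BH assume that $\#\{t:|\widehat s_{it}|<\kappa_T\}=o_{\rm P}(\sqrt T)$, with $\kappa_T\asymp\log^{-\varphi}T$ and $\varphi>1$. Consider a fixed strictly stationary series satisfying (M), with maximal first-step error $o_{\rm P}(\kappa_T)$. With probability tending to one, their count is at least $\#\{t:|s_{it}|\le\kappa_T/2\}$. The latter has variance $O(T)$, so (R) forces $\mathrm P(|s_{it}|\le\kappa_T/2)=O(T^{-1/2})$. Hence, for some $C',c'>0$,
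$$\mathrm P(|s_{it}|\le x)\le C'\exp(-c'x^{-1/\varphi}).\tag{3.2}$$
This excludes every density that is positive and continuous at zero. It also excludes Gaussian $h_{it}$.

**Remark 2 (Full uniformity in that regime).** Suppose that (3.2) holds uniformly in $i,t$. Then we may take $a=1$, and a union bound gives $\max_{i,t}\ell_{it}=O_{\rm P}(\rho\Lambda^\varphi)$. By (3.1), both shock errors are $O_{\rm P}(\rho\Lambda^{\max(4,1+\varphi)})$, uniformly in $i$ and $t>2t_0$, without (U). The gain in rate thus extends to the maximum norms used by BH.

### 3.3 Lower bounds

Let $\mathcal P_a$ be the class of laws satisfying (L1), (L2), (V), (T), (M), (S) and (U).

**Proposition 3.** *Let $q=Q=1$, $S\ge1$, $\phi\in[1/2,1)$ and $a\in(0,1]$, and let $C_0$ be large enough, depending on $a$. There is $c>0$ such that the following holds when $\min(n,T)$ is large. For any date $1\le t\le T$, any $p\in[1,\infty]$ and any estimators $\widetilde f_{i0}$, $\widetilde\varepsilon_t$, $\widetilde{\boldsymbol\nu}_t$ based on the observed panel, each of the events*

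*(a) $\min_\pm\max_i|\widetilde f_{i0}\pm f_{i0}|\ge c\,T^{-a/2}$,*

*(b) $\min_\pm|\widetilde\varepsilon_t\pm\varepsilon_t|\ge c\min(n,T)^{-a/2}$,*

*(c) $|\widetilde{\boldsymbol\nu}_t-\boldsymbol\nu_t|_p\ge c\min(n,T)^{-a/(2p)}$*

*has probability at least $c$ under some law in $\mathcal P_a$. For $a=1$, these laws can be chosen with uniformly bounded innovation densities.*

Over this class, Proposition 2(b) and (d) are therefore optimal up to powers of $\Lambda$, and so is Proposition 2(a) when $T=O(n)$.

If $h_{it}$ were observed, Proposition 1 applied to it would give the rate $\rho$ for all these quantities. The exponents $a$ and $a/p$ are thus the price of estimating the innovations. In particular, with bounded densities, the optimal root-mean-square rate for $\boldsymbol\nu_t$ is $\min(n,T)^{-1/4}$ up to logarithms. The case $p=\infty$ shows that the uniform conclusion (d) of BH cannot be extended to $\mathcal P_1$ by any estimator.

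## 4 Conditional prediction intervals

Following BH, define
$$Y_{it|t-1}:=Y_{it}-s_{it},\qquad h_{it|t-1}:=h_{it}-\mathbf f_{i0}'\boldsymbol\varepsilon_t-\nu_{it},\qquad\sigma_{it}:=e^{h_{it|t-1}/2},\qquad w_{it}:=s_{it}/\sigma_{it}.$$
Let $\mathcal F_t$ be generated by $(\mathbf u,\mathbf v,\boldsymbol\varepsilon,\boldsymbol\nu)$ up to date $t$. Fix a series $i$.

**Assumption (W).** The variable $w_{it}$ is independent of $\mathcal F_{t-1}$. Its distribution function $F$ does not depend on $t$ and has a density satisfying $(1+|x|)F'(x)\le C_0$.

Put $\widehat\sigma_{it}:=\exp(\widehat h_{it|t-1}/2)$ and $\widehat w_{it}:=(Y_{it}-\widehat Y_{it|t-1})/\widehat\sigma_{it}$. Let $\widehat q(\cdot)$ be the empirical quantile function of $\widehat w_{it}$, $2t_0<t\le T$. For $\alpha^\pm\in(0,1/2)$, set
$$\widehat{\mathcal I}:=\widehat Y_{i,T+1|T}+\widehat\sigma_{i,T+1}\big[\widehat q(\alpha^-),\ \widehat q(1-\alpha^+)\big].$$
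BH discuss the convergence of intervals of this form without a rate. Our bounds supply one.

**Proposition 4.** *Under (L1), (L2), (V), (T), (M), (S), (K) and (W),*
$$\mathrm E\Big|\mathrm P\big(Y_{i,T+1}\in\widehat{\mathcal I}\,\big|\,\mathcal F_T\big)-(1-\alpha^--\alpha^+)\Big|\le C\Lambda^4\tau .$$

## 5 Conclusions

Under our assumptions, the accuracy of the second step is governed by the mass that the return innovations place near zero. With bounded densities, the two-step method estimates volatility impulse responses and common shocks at the classical one-step rate, up to logarithms. With more mass near zero, a polynomial loss is unavoidable in the worst case.

We have not optimized the powers of $\Lambda$. We claim no matching lower bound for the $g_{ik}$, nor for the $\mathbf f_{ik}$ when $T$ is much larger than $n$. The finite-sample behaviour of the estimator also remains to be studied.

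## A Technical Appendix

### A.1 Stability under contaminated input

The polynomials $\det\mathbf A^{(j)}(z)$ and $c_i(z)$ are products of boundedly many factors $1-\lambda z$ with $|\lambda|\le\phi$. They are therefore bounded away from zero on $|z|\le1/\bar\phi$. By Cramer's rule, $\mathbf A^{(j)}(z)^{-1}$ is uniformly bounded on that disc, and Cauchy's estimates give
$$\|\mathbf b_{ik}\|+|d_{ik}|\le C\bar\phi^{\,k}.\tag{A1}$$
The same argument bounds the $k$-th power of each companion matrix by $C\bar\phi^{\,k}$. If the coefficients of $\mathbf A^{(j)}$ or $c_i$ are perturbed by a small amount $\zeta$, the inverse changes by at most $C\zeta$ on the disc. Its $k$-th coefficient then changes by at most $C\zeta\bar\phi^{\,k}$.

The following deterministic lemma is used in both estimation steps.

**Lemma A1.** *Let $\mathbf Y_t$ satisfy (2.1), (L1), (L2) and the level part of (T), and let $\boldsymbol\Gamma_k:=\mathrm{Cov}(\mathbf Y_t,\mathbf Y_{t-k})$. Apply (L.i)–(L.v) to $\mathbf y_t=\mathbf Y_t+\boldsymbol\Delta_t$, $1\le t\le N$, with arbitrary $\boldsymbol\Delta_t$. Suppose that*

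* *$\zeta\ge n^{-1/2}$ bounds $|\widehat{\boldsymbol\mu}-\boldsymbol\mu|_\infty$ and $\max_{|k|\le K}\|\widehat{\boldsymbol\Gamma}_k-\boldsymbol\Gamma_k\|_{\max}$;*
* *$M\ge1$ bounds $|X_{it}|$, $|Z_{it}|$, $\|\mathbf u_t\|$ and $n^{-1/2}\|\mathbf H'\mathbf A(L)\mathbf Z_t\|$ for all $i$ and $1\le t\le N$;*
* *$\Lambda\zeta$ and $1/\Lambda$ are smaller than a suitable constant.*

*Put $\Delta_t^*:=\sum_{r=0}^{t-1}\bar\phi^{\,r}|\boldsymbol\Delta_{t-r}|_1$. There is a sign matrix $\mathbf J$ such that, for all $i$,*
$$\|\widehat{\mathbf b}_{ik}-\mathbf J\mathbf b_{ik}\|+|\widehat d_{ik}-d_{ik}|\le C\zeta\bar\phi^{\,k},\qquad k\ge0,\tag{A2}$$
$$\|\widehat{\mathbf u}_t-\mathbf J\mathbf u_t\|\le C(M\zeta+\Delta_t^*),\qquad S<t\le N,\tag{A3}$$
$$|\widehat y_{it|t-1}-Y_{it|t-1}|\le C\Big(M\zeta+M\bar\phi^{\,t}+\Delta^*_{t-1}+\sum_{r=1}^S|\Delta_{i,t-r}|\Big),\qquad2S<t\le N+1,\tag{A4}$$
$$|\widehat s_{it}-s_{it}|+|\widehat v_{it}-v_{it}|\le C\Big(M\zeta+M\bar\phi^{\,t}+\Delta^*_t+\sum_{r=0}^S|\Delta_{i,t-r}|\Big),\qquad2S<t\le N.\tag{A5}$$

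**Proof.** Define $\mathbf g_{jr}$ and $\mathbf G_{jr}$ as in (L.ii), using the autocovariances of $\mathbf X_t$ in place of $\widehat{\boldsymbol\Gamma}_k$. By (T) and Cauchy–Schwarz, every autocovariance matrix of $\mathbf Z_t$ has norm at most $C$. Since $\mathbf X$ and $\mathbf Z$ are orthogonal,
$$\|\widehat{\mathbf g}_{jr}-\mathbf g_{jr}\|\le C(\zeta+n^{-1/2})\le C\zeta.\tag{A6}$$

*Step 1: strength of the instruments.* Fix a block with $S_j\ge1$, and let $D:=n_jS_j\le K-S$. The vector $\mathbf x_t$ in (L2.ii) has companion form $\mathbf x_t=\mathbf F\mathbf x_{t-1}+\mathbf B\mathbf u_t$. For a unit vector $\boldsymbol\lambda$, put $\mathbf a_l':=\boldsymbol\lambda'\mathbf F^l\mathbf B$. Then
$$\det(\mathbf I-z\mathbf F)\sum_{l\ge0}\mathbf a_l'z^l=\boldsymbol\lambda'\mathrm{adj}(\mathbf I-z\mathbf F)\mathbf B$$
is a polynomial of degree less than $D$. Its coefficients are therefore linear combinations of $\mathbf a_0,\ldots,\mathbf a_{D-1}$ with bounded weights. The determinant equals $\det\mathbf A^{(j)}(z)$, which is bounded away from zero on the unit circle. Parseval's identity and (L2.ii) give
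$$1/C_0\le\mathrm{Var}(\boldsymbol\lambda'\mathbf x_t)\le C\sum_{l\ge0}\|\mathbf a_l\|^2\le C\max_{l<D}\|\mathbf a_l\|^2.$$

On the other hand, $\boldsymbol\Gamma^u\mathbf a_l=\mathrm{Cov}(\mathbf u_{t-1-l},\boldsymbol\lambda'\mathbf x_{t-1})$ and $\mathbf u_{t-1-l}=n^{-1}\mathbf H'\mathbf A(L)\mathbf X_{t-1-l}$. For $l<D$, this involves only $\mathbf X_{t-1},\ldots,\mathbf X_{t-K}$, with coefficient matrices of norm at most $Cn^{-1/2}$. Hence $\|\mathbf a_l\|\le C\|\mathbf G_{jS_j}'\boldsymbol\lambda\|$ for $l<D$, and $\sigma_{\min}(\mathbf G_{jS_j})\ge c$.

*Step 2: the block autoregressions.* If $S_j\geq1$, Step 1 and (A6) give $\sigma_{\min}(\widehat{\mathbf G}_{jS_j})\ge c/2\ge1/\Lambda$. For any block, $n_j>q$, so there is $\boldsymbol\lambda_0\ne\mathbf 0$ with $\boldsymbol\lambda_0'\mathbf H^{(j)}=\mathbf 0$. The relation $\boldsymbol\lambda_0'\mathbf A^{(j)}(L)\mathbf X^{(j)}_{t-1}=0$ makes the rows of $\mathbf G_{jr}$ dependent for $r>S_j$. For such $r$, $\sigma_{\min}(\widehat{\mathbf G}_{jr})\le C\zeta<1/\Lambda$. Thus $\widehat S_j=S_j$.

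Because $\mathbf u_t$ is orthogonal to the past of $\mathbf X$, we have $\mathbf g_{j0}=(\mathbf A_1^{(j)},\ldots,\mathbf A^{(j)}_{S_j})\mathbf G_{jS_j}$. The right inverse $\widehat{\mathbf G}_j'(\widehat{\mathbf G}_j\widehat{\mathbf G}_j')^{-1}$ has bounded norm, so (A6) yields $\|\widehat{\mathbf A}_r^{(j)}-\mathbf A_r^{(j)}\|\le C\zeta$ for all $j,r$.

*Step 3: loadings.* The covariance matrix of $\mathbf A(L)\mathbf Y_t$ is $\mathbf H\boldsymbol\Gamma^u\mathbf H'$ plus a matrix of bounded norm. Since the blocks have bounded size, $\widehat{\boldsymbol\Gamma}^*$ estimates it with entrywise error at most $C\zeta$. Consequently,
$$\mathbf R:=n^{-1}(\widehat{\boldsymbol\Gamma}^*-\mathbf H\boldsymbol\Gamma^u\mathbf H')$$
has norm at most $C\zeta$, and each of its rows has norm at most $C\zeta/\sqrt n$.

Weyl's inequality gives $\|\widehat{\boldsymbol\Gamma}^u-\boldsymbol\Gamma^u\|\le C\zeta$. By Corollary 1 of Yu et al. (2015), a symmetric perturbation $\mathbf R$ moves a suitably signed unit eigenvector by at most $2^{3/2}\|\mathbf R\|$ divided by the gap between its eigenvalue and the others. Hence $\|\widehat{\mathbf H}-\mathbf H\mathbf J\|\le C\zeta\sqrt n$ for a sign matrix $\mathbf J$. Taking row $i$ in
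$$\widehat{\mathbf H}\widehat{\boldsymbol\Gamma}^u=\mathbf H\boldsymbol\Gamma^u(\mathbf H'\widehat{\mathbf H}/n)+\mathbf R\widehat{\mathbf H}$$
gives $\|\widehat{\mathbf b}_{i0}-\mathbf J\mathbf b_{i0}\|\le C\zeta$. The observation following (A1) now gives the first bound in (A2).

*Step 4: idiosyncratic filters.* By Step 3 and (A1), the quantities in (L.iv) are within $C\zeta$ of the autocovariances of $Z_{it}$. The population Yule–Walker matrix has eigenvalues at least $\mathrm{Var}(v_{it})/\max_{|z|=1}|c_i(z)|^2\ge4^{-S}/C_0$. The coefficients of $\widehat c_i$ are thus within $C\zeta$ of those of $c_i$. This completes (A2).

*Step 5: shocks and predictors.* We have
$$\widehat{\mathbf u}_t-\mathbf J\mathbf u_t=\frac1n\big[\widehat{\mathbf H}'\widehat{\mathbf A}(L)-\mathbf J\mathbf H'\mathbf A(L)\big](\mathbf Y_t-\boldsymbol\mu)+\frac1n\mathbf J\mathbf H'\mathbf A(L)\mathbf Z_t+\frac1n\widehat{\mathbf H}'\widehat{\mathbf A}(L)(\boldsymbol\Delta_t+\boldsymbol\mu-\widehat{\boldsymbol\mu}).$$
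The coefficients in square brackets have entries at most $C\zeta$, and those of $\widehat{\mathbf H}'\widehat{\mathbf A}(L)$ have bounded entries. The three terms are therefore bounded by $CM\zeta$, $M/\sqrt n$ and $C(\zeta+\Delta_t^*)$. This proves (A3).

For $t>S$, the tail $\sum_{k\ge t-S}\mathbf b_{ik}'\mathbf u_{t-k}$ is zero if $S_j=0$, and is otherwise a coordinate of $\mathbf F^{t-S}\mathbf x_S$. Its absolute value is at most $CM\bar\phi^{\,t}$. In the last display, the contamination contributes at most $C\sum_{r=0}^S|\boldsymbol\Delta_{t-r}|_1$. Summing these contributions with weights $C\bar\phi^{\,k}$, and using (A2), gives for $k_0\in\{0,1\}$
$$\Big|\sum_{k=k_0}^{t-S-1}\widehat{\mathbf b}_{ik}'\widehat{\mathbf u}_{t-k}-\sum_{k\ge k_0}\mathbf b_{ik}'\mathbf u_{t-k}\Big|\le C(M\zeta+M\bar\phi^{\,t}+\Delta^*_{t-k_0}).$$
The case $k_0=0$ bounds $|\widehat Z_{it}-Z_{it}|$, after adding $\zeta+|\Delta_{it}|$. The case $k_0=1$, Step 4, and the identity
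$$Y_{it|t-1}=\mu_i+\sum_{k\ge1}\mathbf b_{ik}'\mathbf u_{t-k}+(1-c_i(L))Z_{it}$$
then give (A4). Finally, (A5) follows from
$$\widehat s_{it}-s_{it}=\Delta_{it}-(\widehat y_{it|t-1}-Y_{it|t-1}),\qquad\widehat v_{it}-v_{it}=(\widehat s_{it}-s_{it})-(\widehat{\mathbf b}_{i0}'\widehat{\mathbf u}_t-\mathbf b_{i0}'\mathbf u_t).\qquad\square$$

### A.2 Proof of Proposition 1

We use Theorem 1.3(1) of Bosq (1998). If $U_1,\ldots,U_N$ are centred and bounded by $B$, with strong mixing coefficients $\alpha(\cdot)$, then for $x>0$ and every integer $1\le m\le N/2$,
$$\mathrm P\Big(\Big|\frac1N\sum_tU_t\Big|>x\Big)\le4\exp\Big(-\frac{mx^2}{8B^2}\Big)+22\Big(1+\frac{4B}x\Big)^{1/2}m\,\alpha\Big(\Big\lfloor\frac N{2m}\Big\rfloor\Big).$$
Suppose that $\Lambda^2\le N\le nT$ and $\alpha(l)\le C_0\phi^{\,l-C\Lambda}$. Taking $m=\lfloor N/(C'\Lambda)\rfloor$ with $C'$ large gives, for a sufficiently large $C''$,
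$$\mathrm P\Big(\Big|\frac1N\sum_tU_t\Big|>\frac{C''B\Lambda}{\sqrt N}\Big)\le(nT)^{-3}.\tag{A7}$$

**Lemma A2.** *Under the assumptions of Proposition 1, consider a fixed window of $N\in[T/2,T]$ consecutive dates and $\boldsymbol\Delta_t=\mathbf 0$. With probability at least $1-C/(nT)$, the hypotheses of Lemma A1 hold with $M=C\Lambda$ and $\zeta=C\Lambda^3T^{-1/2}+n^{-1/2}$.*

**Proof.** By (T) and (A1), the variables that $M$ must bound have uniformly bounded $\psi_1$ norms. A union bound gives $M=C\Lambda$.

Truncate the expansion (2.1) of $Y_{it}-\mu_i$ at lag $\lceil C'\Lambda\rceil$, and clip the result to $[-C'\Lambda,C'\Lambda]$. Call it $Y^\circ_{it}$. For $C'$ large, (A1) and (T) give $\|Y_{it}-\mu_i-Y_{it}^\circ\|_{L_2}\le(nT)^{-3}$. First and second moments thus change by at most $C(nT)^{-3}$. By Markov's inequality, all the approximation errors are at most $(nT)^{-1}$, except with probability $(nT)^{-3}$.

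By (M), the sequences $Y_{it}^\circ$ and $Y^\circ_{it}Y^\circ_{i',t-k}$, $0\le k\le K$, satisfy the mixing condition of (A7). They are bounded by $C\Lambda$ and $C\Lambda^2$. After centring, (A7) and a union bound give errors $C\Lambda^2/\sqrt T$ for all means and $C\Lambda^3/\sqrt T$ for all cross-products. Centring at sample means and omitting $k$ terms add at most $C\Lambda^3/\sqrt T$. Finally, $\Lambda\zeta\le C\rho\to0$. $\square$

For these values, $M\zeta\le C\rho$, and $M\bar\phi^{\,t}\le\rho$ for $t>t_0$. Proposition 1 follows from Lemma A1. $\square$

### A.3 Proof of Proposition 2

**Lemma A3.** *Let $s\ne0$, $|\widehat s-s|\le e$ and $0<\kappa\le e$. Put $\tilde s:=\max(|\widehat s|,\kappa)$ and $\ell:=\log(1+e/|s|)$. Then*
$$-\log(2e/\kappa)\min(1,3\ell)\le\log(\tilde s/|s|)\le\ell .$$

**Proof.** We have $|s|-e\le\tilde s\le|s|+e$, which gives the upper bound. If $|s|<2e$, then $\log(|s|/\tilde s)\le\log(2e/\kappa)$ and $3\ell>3\log(3/2)>1$. If $|s|\ge2e$, put $x=e/|s|\le1/2$. Then
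$$|s|/\tilde s\le(1-x)^{-1}\le\min\{2,(1+x)^2\},$$
so $\log(|s|/\tilde s)\le\min(\log2,2\ell)$. This suffices because $\log(2e/\kappa)\ge\log2>2/3$. $\square$

**Lemma A4.** *Under (M), (S) and (K), $\mathrm E[\ell_{it}]\le C\Lambda\tau$. With probability at least $1-C/(nT)$,*
$$\max_{i,t}\ell_{it}\le C\Lambda,\qquad\max_i\frac1T\sum_{t=1}^T\ell_{it}\le C\Lambda\tau .$$
*If (U) also holds, then $\max_t\bar\ell_t\le C\Lambda\tau$ with the same probability.*

**Proof.** By (S), $\mathrm P(\ell_{it}>y)\le C_0\rho^a(\exp(y)-1)^{-a}$. A union bound controls the maximum. Since $n^{-1/2}\le\rho\le1$ and $a\le1$,
$$\mathrm E[\ell_{it}]\le\rho+C\rho^a\Big(1+\int_\rho^1y^{-a}\,dy\Big)\le C\Lambda\tau .$$
Now apply (A7) over time to the centred versions of $\min(\ell_{it},C\Lambda)$, which are functions of $(\mathbf u_t,v_{it})$. The deviation is at most $C\Lambda^2/\sqrt T\le C\tau$.

Under (U), the same expectation bound holds conditionally. Apply (A7) conditionally over $i$, noting that $n\ge\Lambda^2$. The deviation is at most $C\Lambda^2/\sqrt n\le C\Lambda\tau$. Union bounds over $i$ and over $t$, respectively, finish the proof. $\square$

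Let $\Omega_0\in\mathcal F_T$ be the event on which the following all hold: Lemma A2 for the levels, Lemma A2 for the true $\mathbf h_t$ on $(t_0,T]$, and the two displayed bounds of Lemma A4. Its probability is at least $1-C/(nT)$. We work on $\Omega_0$.

Put $\Delta_{it}:=\widehat h_{it}-h_{it}$. Apply Lemma A3 with $e=C\rho$ from Proposition 1, where $C\geq1$. We have $\log(1+Cx)\le C\log(1+x)$ for $x\ge0$, and $\log(2e/\kappa)\le C\Lambda$. With Lemma A4, this gives
$$|\Delta_{it}|\le C\Lambda\min(1,\ell_{it}),\qquad\max_i\frac1{T-t_0}\sum_{t>t_0}|\Delta_{it}|\le C\Lambda^2\tau.\tag{A8}$$

The sample means of $\widehat{\mathbf h}_t$ and $\mathbf h_t$ therefore differ entrywise by at most $C\Lambda^2\tau$. Their sample autocovariances differ entrywise by at most
$$C\Big(\max_{i,t}|h_{it}-\mathrm E[h_{it}]|+\max_{i,t}|\Delta_{it}|\Big)\max_i\frac1{T-t_0}\sum_{t>t_0}|\Delta_{it}|\le C\Lambda^3\tau .$$
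Thus Lemma A1 applies to $\widehat{\mathbf h}_t=\mathbf h_t+\boldsymbol\Delta_t$, with time origin $t_0$, $M=C\Lambda$ and $\zeta=C\Lambda^3\tau$. Its smallness condition follows from (K).

Parts (a) and (c) are now (A2). By (A8), $\Delta^*_t\le C\Lambda\ell_t^*$, and $M\bar\phi^{\,t-t_0}\le\tau$ for $t>2t_0$. Hence (A3) and (A5) give (3.1).

At any deterministic date, Markov's inequality shows that $\ell_t^*$ and $\bar\ell_{t-r}$, $0\le r\le S$, are $O_{\rm P}(\Lambda\tau)$. Under (U), Lemma A4 gives this bound uniformly in $t$. This proves (b). Part (d) follows from (3.1), Minkowski's inequality, and
$$\frac1n\sum_i\ell_{it}^p\le(C\Lambda)^{p-1}\bar\ell_t.\qquad\square$$

### A.4 Proof of Proposition 3

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let $\mathrm P_0,\mathrm P_1$ be laws at total variation distance at most $1/10$, on a space carrying the data and two possibly random targets $\vartheta_0,\vartheta_1$. Suppose that a pseudometric $d$ satisfies $d(\vartheta_0,\vartheta_1)\ge2r$ on an event of $\mathrm P_0$-probability at least $1/4$. The triangle inequality gives, for every estimator $\widetilde\vartheta$,
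$$\mathrm P_0\big(d(\widetilde\vartheta,\vartheta_0)\ge r\big)+\mathrm P_1\big(d(\widetilde\vartheta,\vartheta_1)\ge r\big)\ge\tfrac14-\tfrac1{10}.\tag{A9}$$
The three losses in the proposition are pseudometrics. Total variation is at most the Hellinger distance $d_H$, whose square is jointly convex and subadditive over products.

*The innovation laws.* Let $\delta\to0$ and $\eta:=C_1\delta^a$, where $C_1\ge32$ is a large absolute constant. In particular, $\delta\le\eta/C_1$. Let $B(b)$ be the law with density $4\cos^2(2\pi(x-b))$ on $|x-b|\le1/4$. Define
$$G(b,y):=(1-\eta)B(b')+\eta\,\mathrm{Unif}[y,y+\delta],\qquad b':=\frac{b-\eta(y+\delta/2)}{1-\eta}.$$
This law has mean $b$, and translating it by $x$ gives $G(b+x,y+x)$. The square root of the density of $B(b)$ is Lipschitz and compactly supported. Convexity therefore gives, for $\eta\le1/2$ and an absolute constant $C$,
$$d_H^2\big(G(b,y),G(\tilde b,y)\big)\le C(b-\tilde b)^2.\tag{A10}$$

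Let $\Phi(b)$ and $m(b,y)$ be the means of $\log x^2$ under $B(b)$ and $G(b,y)$. We evaluate them only for $b$ within $\delta$ of $-1$ or $2$, and $y\in\{\delta,2\delta\}$. There, $m(b,y)=\Phi(b)+o(1)$. The function $\Phi$ is $4$-Lipschitz near $-1$ and near $2$, and $0.6<\Phi(2)-\Phi(-1)<2.2$.

Moving the uniform component from $[\delta,2\delta]$ to $[2\delta,3\delta]$ raises its mean of $\log x^2$ by an amount between $2\log(3/2)$ and $2\log2$. If $|b-\tilde b|\le\delta$, the other component contributes a change of at most $8\delta\le\eta/4$. Hence
$$\eta/2\le m(b,2\delta)-m(\tilde b,\delta)\le2\eta.\tag{A11}$$

*Membership in $\mathcal P_a$.* Both constructions below use an i.i.d. sequence of finite-valued states. Given the states, the $s_{it}$ are independent, with laws $G(b,y)$ or $B(b)$ in the range just described, depending only on $i$ and the date-$t$ state. We define $v_{it}$ and $\nu_{it}$ by subtracting conditional means from $s_{it}$ and $h_{it}$.

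These variables are white noises, orthogonal to all functions of the states, with variances bounded below. Independence over time gives (M). The conditional laws are supported in $[-3,3]$. For $x\le1/2$, they give $[-x,x]$ mass at most
$$\eta\min(1,2x/\delta)\le2C_1x^a.$$
This proves (S) and (U), and bounds the conditional $\psi_1$ norms of $v_{it}$ and $\nu_{it}$. Linear combinations, with unit coefficient norm, of independent centred variables with bounded $\psi_1$ norms again have bounded $\psi_1$ norm (Vershynin, 2012, Proposition 5.16). This gives (T) for the idiosyncratic components below.

The common shocks will be bounded, with variances bounded below, and all block orders will be zero. It remains in each case to exhibit the factor structure.

*Construction I: uncertainty about the mean.* Let $\delta=c_1T^{-1/2}$. Under $\mathrm P_\iota$, $\iota\in\{0,1\}$, the states $\theta_t$ are Bernoulli with parameter $\pi_\iota=(1+\iota\delta)/3$. Group 1 consists of the first $\lceil n/2\rceil$ series and group 2 of the rest. Under both hypotheses, given the states, the $Y_{it}$ are independent with laws

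| | $\theta_t=0$ | $\theta_t=1$ |
|---|---|---|
| group 1 | $B(-1)$ | $G(2,2\delta)$ |
| group 2 | $B(-1)$ | $B(2)$ |

The joint laws of the states and data over $T$ dates have $d_H^2\le CT\delta^2$. Their total variation distance is at most $1/10$ if $c_1$ is small.

Under $\mathrm P_\iota$, we have $\mu_i=\iota\delta$, $b_{i0}=1$, $u_t=3(\theta_t-\pi_\iota)$, $c_i(z)=1$ and $s_{it}=Y_{it}-\iota\delta$. Let $D_g$ be the difference between the conditional means of $h_{it}$ in states 1 and 0, for group $g$. Let $\bar D$ be the root mean square of $D_{g(i)}$ over $i$. Since the state is binary, (2.2) holds exactly with
$$f_{i0}=D_{g(i)}/\bar D,\qquad\varepsilon_t=\bar D(\theta_t-\pi_\iota),\qquad\xi_{it}=\nu_{it}.$$

Under both hypotheses, $D_1,D_2\in[1/2,3]$. In passing from $\mathrm P_0$ to $\mathrm P_1$, (A11) shows that $D_1$ falls by at least $\eta/2-4\delta$, whereas $D_2$ changes by at most $8\delta$. Hence $\bar D$, $f_{n0}$ and, on $\{\theta_t=1\}$, $\varepsilon_t$ each change by at least $c\eta-C\delta$, with absolute constants. This exceeds $c\eta/2$ when $C_1$ is large. These quantities are positive, so a sign change cannot reduce the distance. Thus (A9) proves (a), and proves (b) when $T\le n$.

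For (c), let $T\le n$, so that $n\eta\to\infty$. With $\mathrm P_0$-probability at least $1/4$, we have $\theta_t=1$ and at least $n\eta/4$ of the $Y_{it}$ lie in $[2\delta,3\delta]$. For each such $i$, the two values of $h_{it}$ differ by at least $2\log(3/2)$, and their conditional means differ by at most $2\eta$. The two values of $\nu_{it}$ thus differ by at least $1/2$. The two vectors $\boldsymbol\nu_t$ are at $|\cdot|_p$-distance at least $\frac12(\eta/4)^{1/p}$, and (A9) gives (c).

*Construction II: uncertainty about the previous level shock.* Let $n<T$ and $\delta=c_1n^{-1/2}$. We use a single law. The state $(\theta_t,\gamma_t,\beta_t)$ has independent components: $\theta_t$ is Bernoulli$(1/3)$, $\gamma_t$ is uniform on $\{-1,1\}$, and $\beta_t$ is uniform on $\{1,2\}$. Put
$$u_t=3\theta_t-1+\gamma_t\delta,\qquad s_{it}\mid\text{states}\sim G(u_t,\beta_t\delta),\qquad Z_{it}=\tfrac12Z_{i,t-1}+v_{it},\qquad Y_{it}=u_t+Z_{it}.$$
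Then (2.2) holds with $f_{i0}=1$, $\xi_{it}=\nu_{it}$ and $\varepsilon_t=m(u_t,\beta_t\delta)-\mathrm E[m(u_t,\beta_t\delta)]$. Since $m=\Phi(3\theta_t-1)+o(1)$, $|\varepsilon_t|$ is bounded away from zero.

The data are a function of the array
$$W_{it'}:=Y_{it'}-\tfrac12Y_{i,t'-1}=s_{it'}-\tfrac12u_{t'-1},\qquad t'\le T.$$
Given the states, its entries are independent with laws $G(u_{t'}-u_{t'-1}/2,\ \beta_{t'}\delta-u_{t'-1}/2)$.

Fix every state coordinate except $(\gamma_{t-1},\beta_t)$. Let $\mathrm P_0$ and $\mathrm P_1$ be the conditional laws of the array when this pair equals $(1,2)$ and $(-1,1)$, respectively. The quantity $\beta_t\delta-u_{t-1}/2$ is the same in both cases. So the second argument of $G$ agrees at every date. The first argument differs only at dates $t-1$ and $t$, and by at most $2\delta$. By (A10), $d_H^2(\mathrm P_0,\mathrm P_1)\le Cn\delta^2$, so the total variation distance is at most $1/10$ for small $c_1$.

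By (A11), the two values of $\varepsilon_t$ differ by at least $\eta/2$ and have the same sign. For a given array, $s_{it}=W_{it}+u_{t-1}/2$ is smaller by $\delta$ in the second case. With $\mathrm P_0$-probability tending to one, at least $n\eta/4$ of the $s_{it}$ lie in $[2\delta,3\delta]$. As in Construction I, the two vectors $\boldsymbol\nu_t$ are then at distance at least $\frac12(\eta/4)^{1/p}$.

Apply (A9). Each of the two configurations has conditional probability $1/4$, so integrating over the other state coordinates proves (b) and (c) for $n<T$. Finally, when $a=1$, all conditional innovation densities are bounded by $C_1+4$. $\square$

### A.5 Proof of Proposition 4

On $\Omega_0$, (A4) and (A8) give, for $2t_0<t\le T+1$,
$$|\widehat Y_{it|t-1}-Y_{it|t-1}|\le C\rho,\qquad\Big|\log\frac{\widehat\sigma_{it}}{\sigma_{it}}\Big|\le e_t:=C\Big(\Lambda^4\tau+\Lambda\ell^*_{t-1}+\Lambda\sum_{r=1}^S\ell_{i,t-r}\Big).$$
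For real $x$, define the $\mathcal F_{t-1}$-measurable thresholds
$$x_t^\pm:=x\exp\{\pm\,\mathrm{sign}(x)e_t\}\pm C\rho/\sigma_{it}.$$
On $\Omega_0$,
$$\mathbb I(w_{it}\le x_t^-)\le\mathbb I(\widehat w_{it}\le x)\le\mathbb I(w_{it}\le x_t^+),\tag{A12}$$
and likewise with strict inequalities inside the indicators. By (W), for every $x$,
$$|F(x_t^\pm)-F(x)|\le r_t:=C_0e_t+\min(1,C\rho/\sigma_{it}).$$

Lemma A4 gives $\mathrm E[e_t]\le C\Lambda^4\tau$. The variable $\log w_{it}^2$ is centred with bounded variance, so $\mathrm P(|w_{it}|\le C')\ge1/2$ for some constant $C'$. This event is independent of $\sigma_{it}$, and on it $\min(1,C\rho/\sigma_{it})\le C''\ell_{it}$. Therefore $\mathrm E[r_t]\le C\Lambda^4\tau$.

For fixed $x$, the variables $\mathbb I(w_{it}\le x_t^\pm)-F(x_t^\pm)$ are martingale differences bounded by one. By the Azuma–Hoeffding inequality, an average of $N$ of them exceeds $y$ in absolute value with probability at most $2\exp(-Ny^2/2)$. Apply this at $x=F^{-1}(k/T)$, $1\le k<T$, and use (A12) and monotonicity.

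Let $\widehat F$ be the empirical distribution function of the $\widehat w_{it}$, and $\bar r$ the average of the $r_t$, both over $2t_0<t\le T$. On an $\mathcal F_T$-measurable subset of $\Omega_0$ with probability at least $1-C/(nT)$,
$$\sup_x|\widehat F(x)-F(x)|\le\bar r+C\sqrt{\Lambda/T}.$$
Since $F$ is continuous, the same bound holds for $|F(\widehat q(\alpha))-\alpha|$, for every $\alpha\in(0,1)$.

The quantiles $\widehat q(\alpha)$ are $\mathcal F_T$-measurable, and $w_{i,T+1}$ is independent of $\mathcal F_T$. On this event, (A12) at $t=T+1$ therefore bounds the conditional coverage error by
$$2\big(\bar r+r_{T+1}+C\sqrt{\Lambda/T}\big).$$
Off the event, the error is at most one. Taking expectations completes the proof. $\square$
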